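# Complexity of Nested Circumscription and Nested Abnormality Theories over Boolean Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadoli, Eiter and Gottlob proved that reasoning with nested circumscription and with nested abnormality theories (NATs) is PSPACE-complete, and that it climbs the polynomial hierarchy with the nesting depth. We extend this to a complete classification for theories built from any fixed finite set Γ of Boolean relations, where fixed letters are allowed and circumscriptions are combined by conjunction and nesting. Model checking and clause inference are polynomial if Γ is negative or 2-affine. For every other Γ they are PSPACE-complete, and we find their exact level in the hierarchy at each depth. In particular, the single relation $x\to y$ already gives PSPACE-completeness, which corrects the earlier claim that nesting does not make Horn NATs harder. At bounded depth, model checking for NATs also depends on a property of Γ that existential definitions do not preserve. Finally, we prove a dichotomy between P and PSPACE-complete over every finite linearly ordered domain, provided that equality is available and each circumscription minimizes one variable.

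## 1 Introduction

Circumscription [14] selects those models of a formula in which a given set of letters is minimal. Lifschitz's nested abnormality theories [13] apply this selection to parts of a knowledge base, and then again to the results. Cadoli, Eiter and Gottlob [3] analyzed propositional NATs, together with a language $\mathcal L_{\rm CIRC}$ in which circumscription is a connective. Their main theorem says that model checking and inference are PSPACE-complete in both formalisms. For NATs of depth $k$, these problems are $\Sigma^P_{k+2}$-complete and $\Pi^P_{k+2}$-complete, respectively.

Those lower bounds start from arbitrary propositional formulas. For unnested circumscription, the effect of restricting the formulas is known for every Boolean constraint language [7, 12, 15]. For nested circumscription, [3] treats Horn formulas and leaves other fragments open. We address three questions:

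- Over which constraint languages is nested circumscription PSPACE-hard?
- What does each level of nesting cost over a given language?
- When do the hidden abnormality letters of a NAT make model checking harder?

Let Γ be a fixed finite set of nonempty Boolean relations. Call Γ *flat* if it is negative or 2-affine (see Section 2). Otherwise, give it *rank* 0 if it is definable by implications and unit clauses, rank 1 if it is any other Schaefer language, and rank 2 if it is not Schaefer. Fixed letters are allowed throughout, and queries are clauses. Our results are as follows.

**(1)** For NATs over Γ with unbounded nesting, model checking and inference are polynomial if Γ is flat, and PSPACE-complete otherwise. For each depth bound $k\ge0$, they are complete for the classes below (Theorems 4.4 and 4.6). An entry P, or an index at most 0, asserts only membership in P. *Guessing* is a decidable property of Γ, given in Definition 4.2.

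| Γ | Example | Inference | Model checking |
|---|---|---|---|
| flat | $\neg x\lor\neg y$ | P | P |
| rank 0 | $x\to y$ | $\Pi^P_{k}$ | $\Pi^P_{k-1}$ |
| rank 1, not guessing | $x\to y,\ \neg x\lor\neg y$ | $\Pi^P_{k+1}$ | $\Pi^P_{k}$ |
| rank 1, guessing | $x\lor y$ | $\Pi^P_{k+1}$ | $\Sigma^P_{k+1}$ |
| rank 2, not guessing | Example 4.2 | $\Pi^P_{k+2}$ | $\mathrm{D^P}$ if $k=0$, else $\Pi^P_{k+1}$ |
| rank 2, guessing | all 3-clauses | $\Pi^P_{k+2}$ | $\Sigma^P_{k+2}$ |

The bounds of [3] appear in the last row. We also classify satisfiability and show that hardness persists for single-literal queries (Theorem 6.1).

**(2)** The same boundary between P and PSPACE-complete holds for the conjunctive fragment of $\mathcal L_{\rm CIRC}$ over Γ, again with exact bounds at each depth. Hardness needs only repeated circumscription of one formula (Theorem 3.4).

**(3)** Reasoning with Horn NATs is PSPACE-complete. In [3], model checking for them is claimed to be polynomial and inference coNP-complete. We give a counterexample to the lemma on which these claims rest (Section 5).

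**(4)** Over every finite linearly ordered domain and every finite constraint language with equality, nested minimization of one variable at a time is either polynomial or PSPACE-complete (Theorem 6.2).

Section 2 fixes notation. Section 3 treats $\mathcal L_{\rm CIRC}$, Section 4 treats NATs, and Section 5 the Horn case. Section 6 contains the extensions, Section 7 compares the results with earlier work, and Section 8 lists open issues.

## 2 Preliminaries

We identify an interpretation with its set of true letters, and a Boolean tuple with its set of 1-positions. $M[V]$ is the restriction of $M$ to $V$. A *term* is a conjunction of literals.

Let $P$ and $Z$ be disjoint sets of letters. Then $M\models\mathrm{CIRC}(\varphi;P;Z)$ if $M\models\varphi$ and no model $N$ of $\varphi$ agrees with $M$ outside $P\cup Z$ and has $N\cap P\subsetneq M\cap P$. The letters in $P$ are *minimized*, those in $Z$ *float*, and the others are *fixed*.

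### 2.1 Problems and complexity classes

*Model checking* asks whether a given interpretation satisfies a given theory. *Inference* asks whether a theory entails a given clause. Its complement is the *extension problem*, which asks whether a theory has a model satisfying a given term. Model checking is a special case of extension.

Reductions are polynomial-time many-one. $\mathrm{D^P}$ consists of the intersections of an NP set with a coNP set. For $j\le0$ we put $\Sigma^P_j=\Pi^P_j=\mathrm P$, and a completeness statement for such an index means only membership.

### 2.2 Constraint languages

A *constraint language* Γ is a finite set of nonempty Boolean relations. It is never part of the input. A *Γ-formula* is a conjunction of constraints $R(x_1,\dots,x_n)$ with $R\in\Gamma$, in which letters may repeat. In a *$\Gamma_c$-formula*, the arguments may also be 0 or 1. We say that Γ *expresses* a relation if that relation is defined by an existentially quantified $\Gamma_c$-formula. Equality is not assumed to be available.

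Γ is *Horn*, *dual Horn*, *Krom* or *affine* if all its relations are conjunctions of, respectively, clauses with at most one positive literal, clauses with at most one negative literal, clauses with at most two literals, or linear equations modulo 2. In these four cases Γ is *Schaefer*, and satisfiability of $\Gamma_c$-formulas is polynomial [16]. In the same way, Γ is

- *negative* if negative clauses, unit clauses and equalities suffice;
- *2-affine* if unit clauses, equalities and disequalities suffice;
- *implicative* if unit clauses and implications $x\to y$ suffice.

**Definition 2.1.** Γ is *flat* if it is negative or 2-affine. Otherwise its *rank* is 0 if it is implicative, 1 if it is Schaefer but not implicative, and 2 if it is not Schaefer.

We write IMP, OR, NAND and XOR for $x\to y$, $x\lor y$, $\neg x\lor\neg y$ and $x\oplus y\oplus z=0$. The following facts are standard. We include a proof to show that equality is not needed.

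**Lemma 2.1.** *A language of rank 2 expresses every relation. One of rank 1 expresses OR, or XOR, or both IMP and NAND. One of rank 0 expresses IMP.*

*Proof.* The first statement is Schaefer's expressibility theorem [16, Theorem 3.0].

Prime implicates of a Horn, dual Horn or Krom relation are clauses of the same type, and relations expressed by a Horn language are closed under intersection. Given a prime implicate of $R$, choose some of its literals, project $R$ onto the letters of the implicate, and falsify the unchosen literals. Call the result a *section*. It omits the assignment that falsifies all chosen literals. By primality, it contains every assignment that satisfies exactly one of them.

Suppose Γ is Horn and not implicative. Some prime implicate has two negative literals. Their section contains 10 and 01, hence 00, and so it is NAND. Dually, a dual Horn language that is not implicative expresses OR.

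Suppose Γ is Horn and not negative. Then some prime implicate is neither a unit clause, nor a negative clause, nor an implication whose section is equality. If it is an implication, its section is IMP. Otherwise it contains literals $\neg x_1,\neg x_2,y$. Their section $K$ omits 110 and contains 010, 100, 111, and hence 000. If $011\in K$, then $K(x,1,y)$ is IMP. If not, $K(y,x,x)$ is IMP.

Suppose Γ is Krom, but neither Horn nor 2-affine. Some prime implicate is $x\lor y$, and its section is OR or disequality. A Krom relation is the conjunction of its unary and binary projections, so some binary projection has exactly three tuples. Together with disequality, it expresses OR.

Finally, suppose Γ is affine and not 2-affine. The equations valid in a relation are spanned by those of minimal support, so one of the latter has at least three letters. The projection onto its support is defined by that equation alone. Setting all but three letters to 0 gives XOR or $x\oplus y\oplus z=1$. The latter expresses disequality, and hence XOR. □

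## 3 The Language $\mathcal L_{\rm CIRC}(\Gamma)$

**Definition 3.1.** $\mathcal L_{\rm CIRC}(\Gamma)$ is the closure of the Γ-formulas under conjunction and the operators $\mathrm{CIRC}(\cdot\,;P;Z)$. The *depth* of a formula is its largest number of nested CIRC operators. A *tower of height $h$* results from applying $h$ such operators in succession to one CIRC-free formula, its *base*.

### 3.1 Simulations

Our reductions use additional letters of two kinds. Some float in all enclosing circumscriptions and act as existential variables. The others stay fixed and receive their values from the query.

**Definition 3.2.** Let $\varphi$ be a formula over the letters $V$. A *simulation* of $\varphi$ is a pair $(\Theta,\tau)$, where $\Theta$ is a formula over $V\cup W$, the set $W$ is disjoint from $V$, and $\tau$ is a term over $W$, such that:

1. if $N\models\Theta\land\tau$, then $N[V]\models\varphi$;
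2. every interpretation $M$ of $V$ has an extension $M^\uparrow\models\tau$ such that $M\models\varphi$ implies $M^\uparrow\models\Theta$.

The letters of $W$ outside $\tau$ are *auxiliary*. When we simulate a family of formulas, we require that $\Theta$, $\tau$ and $M^\uparrow$ be computable in polynomial time.

Thus $M\models\varphi$ iff $M^\uparrow\models\Theta$. Simulations therefore give reductions for both model checking and extension. They compose by conjoining their terms.

Suppose Γ expresses all relations of a finite language Δ. Then every Δ-formula has a *basic simulation* by a Γ-formula. Substitute the definitions, turn their quantified letters into fresh auxiliary letters, replace 1 and 0 by fresh letters $t$ and $f$, and put $\tau=t\land\neg f$.

**Lemma 3.1.** *If $(\Theta,\tau)$ simulates $\varphi$ with auxiliary letters $H$, and $P,Z\subseteq V$, then $(\mathrm{CIRC}(\Theta;P;Z\cup H),\tau)$ simulates $\mathrm{CIRC}(\varphi;P;Z)$, with the same map $M\mapsto M^\uparrow$.*

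*Proof.* Let $N\models\Theta\land\tau$. The letters of $\tau$ are fixed. Hence a model of $\Theta$ smaller than $N$ satisfies $\tau$, and restricts to a model of $\varphi$ smaller than $N[V]$. Conversely, if $M\models\varphi$ is smaller than $N[V]$, then $M^\uparrow$ is smaller than $N$, since $H$ floats. □

Call a 3CNF *paired* if its letters come in pairs $x,\bar x$ and it contains $x\lor\bar x$ and $\neg x\lor\neg\bar x$ for each pair. The next lemma shows that $2-r$ circumscriptions recover full propositional logic from a language of rank $r$.

**Lemma 3.2.** *Let Γ have rank $r$. Every paired 3CNF $\varphi$ is simulated by a tower of height $2-r$ whose base uses a fixed finite set of relations expressed by Γ.*

*Proof.* For $r=2$, take $\varphi$ itself. Otherwise, use the partners to rewrite all clauses with positive literals, giving $\varphi^+$, or with negative literals, giving $\varphi^-$. Then
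$$\varphi\ \equiv\ \varphi^+\land\bigwedge(\neg x\lor\neg\bar x)\ \equiv\ \varphi^-\land\bigwedge(x\lor\bar x)\ \equiv\ \varphi^+\land\bigwedge(x\ne\bar x).$$
For fresh letters $c,a_1,\dots,a_n$ we have
$$c\land\mathrm{CIRC}\Big(\bigwedge_i(x_i\to c);\,c;\,\emptyset\Big)\equiv c\land\bigvee_i x_i,\tag{1}$$
$$c\land\mathrm{CIRC}\Big(\bigwedge_i(x_i\lor c);\,c;\,\emptyset\Big)\equiv c\land\bigvee_i\neg x_i,\tag{2}$$
$$c\land\mathrm{CIRC}\Big(\bigwedge_i(x_i\oplus a_i\oplus c=0);\,c,a_1,\dots,a_n;\,\emptyset\Big)\equiv c\land\bigwedge_i(a_i\ne x_i)\land\bigvee_i x_i.\tag{3}$$
The first two are immediate. In (3), the only alternative to $c=1$, $a_i=\neg x_i$ is $c=0$, $a_i=x_i$. It is smaller exactly when all $x_i$ are false.

If several formulas share only fixed letters, the circumscription of their conjunction is the conjunction of their circumscriptions. So one operator handles all clauses at once, together with any constraints on the letters of $\varphi$. We put the letters $c$ into $\tau$. The three forms of $\varphi$, combined with (1), (2) and (3) respectively, now give towers of height 1 for the three cases of rank 1 in Lemma 2.1.

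For $r=0$, start from the tower given by (2). Its base consists of positive clauses, so by (1) it is simulated by a tower of height 1 over IMP. Lemma 3.1 yields a tower of height 2. □

We next encode quantifiers. As in [3, 8], each circumscription evaluates one quantifier block. Our variant describes all models of the encoding, which Section 4 will need.

Let $\psi$ be a propositional formula over disjoint sets $X,Y_1,\dots,Y_m$, and define
$$\Psi_0=\psi,\qquad \Psi_j=\neg\exists Y_j\,\Psi_{j-1}.$$
Deciding $\exists X\,\Psi_m$ is $\Sigma^P_{m+1}$-complete. For $X=\emptyset$ and $m\ge1$, deciding $\Psi_m$ is $\Pi^P_m$-complete. Both are PSPACE-complete if $m$ is unbounded [17, 19].

Take fresh letters $p_0,\dots,p_m$ and a circuit for the condition "exactly one $p_j$ is true, and $p_0\to\psi$". The usual gate-by-gate translation, with partners added, gives a paired 3CNF $\Phi_0$. Let $G$ be the set of gate and partner letters. An assignment to the other letters extends to a model of $\Phi_0$ iff it meets the condition. The extension is unique and computable in polynomial time. Further gates may be added to $G$ without changing these properties. Put
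$$\Phi_j=\mathrm{CIRC}(\Phi_{j-1};\ p_j;\ \{p_{j-1}\}\cup Y_j\cup G),\qquad 1\le j\le m.$$

**Lemma 3.3.** *For $0\le j\le m$, we have $\Phi_j\equiv\Phi_0\land\bigwedge_{i\le j}(p_i\to\Psi_i)$.*

*Proof.* This is clear for $j=0$. Assume it for $j-1$, and let $M\models\Phi_{j-1}$. If $p_j$ is false in $M$, then $M$ is minimal.

Suppose $p_j$ is true. The letters $p_i$ with $i\notin\{j-1,j\}$ are fixed and false, so a smaller model must satisfy $p_{j-1}$. By induction, such a model exists iff $\Psi_{j-1}$ can be made true by changing $Y_j$. Hence $M$ is minimal iff $M\models\Psi_j$. □

Consequently, $\Phi_m\land p_m$ is satisfiable iff $\exists X\,\Psi_m$ is true. For $X=\emptyset$ and $m\ge1$, a model of $\Phi_0\land p_m$ is easy to compute, and it satisfies $\Phi_m$ iff $\Psi_m$ is true. We record this as follows.

> (∗) For the formulas $\Phi_m$, extension is $\Sigma^P_{m+1}$-hard if $m\ge0$, and model checking is $\Pi^P_m$-hard if $m\ge1$. Both are PSPACE-hard for unbounded $m$.

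### 3.2 Complexity results

**Theorem 3.4.** *If Γ is flat, model checking and inference for $\mathcal L_{\rm CIRC}(\Gamma)$ are polynomial. If Γ has rank $r$, both are PSPACE-complete. In that case, for depth at most a constant $d\ge1$, model checking is $\Pi^P_{d+r-2}$-complete and inference is $\Pi^P_{d+r-1}$-complete. All lower bounds hold for towers.*

*Proof.* **Flat languages.** We show that circumscribing a CIRC-free formula $\varphi$ only adds unit clauses, which can be found in polynomial time. Working from the inside out then removes all operators and leaves a Horn or affine formula. We may assume that $\varphi$ is satisfiable.

In the negative case, group the letters into the classes generated by the equalities. Making a class false preserves models, unless the class contains a positive unit. So circumscription adds $\neg p$ for each $p\in P$ whose class contains neither a positive unit nor a fixed letter. No other minimized letter can change its value.

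In the 2-affine case, consider the connected components of the equalities and disequalities. The models arise from one another by flipping components that contain no unit. So circumscription adds $\neg p$ for each $p\in P$ whose component contains no unit, no fixed letter, and no letter of $P$ forced to differ from $p$.

**Membership.** The PSPACE bound is in [3]: cycle recursively through all candidates for a smaller model.

Suppose model checking at depth $d$ is in $\Pi^P_j$, where $j\ge0$. Guessing a model puts extension at depth $d$ in $\Sigma^P_{j+1}$. Guessing a smaller model puts model checking at depth $d+1$ in $\Pi^P_{j+1}$. For $r=2$, we start this induction at $d=0$.

For $r=1$ we start at $d=1$, where model checking is polynomial (cf. [2]). Indeed, for each $p\in M\cap P$, one tests whether $\varphi$ is satisfiable with the fixed letters set as in $M$ and with $p$ and $P\setminus M$ false. This uses only that satisfiability with constants is polynomial. It therefore also applies to Horn and dual Horn CNFs of unbounded width.

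For $r=0$, write a CIRC-free formula $\varphi$ as unit clauses and implications, and view the implications as a directed graph. Let $Q$ be the set of fixed letters. Let $U$ be the set of letters reachable from positive units. If $M\models\varphi$, the least model agreeing with $M$ on $Q$ consists of $U$ and the letters reachable from $M\cap Q$. Hence
$$\mathrm{CIRC}(\varphi;P;Z)\equiv\varphi\land\bigwedge_{p\in P\setminus U}\Big(\neg p\lor\bigvee\{q\in Q: p\text{ is reachable from }q\}\Big).$$
The right side is dual Horn. Rewriting all innermost operators in this way lowers the depth by one, and the bounds for rank 1 then apply.

For later use, note that the bound $\Sigma^P_{d+r-1}$ for extension also holds at $d=0$.

**Hardness.** By Lemmas 3.2 and 3.1 and the basic simulation, $\Phi_m$ is simulated by a tower over Γ of height $m+2-r$. Apply (∗) with $m=d+r-2$, or with unbounded $m$. □

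## 4 Nested Abnormality Theories

The letters are now divided into *ordinary* letters and a set $Ab$ of *abnormality* letters. The latter are local to a block, so interpretations assign only the ordinary letters.

**Definition 4.1.** A *Γ-block* is an expression $B=\{C:\chi,B_1,\dots,B_n\}$. Here $C$ is a set of ordinary letters, said to be *described*, $\chi$ is a Γ-formula, and the $B_i$ are Γ-blocks. Its meaning is
$$\exists Ab\ \mathrm{CIRC}(\chi\land B_1\land\dots\land B_n;\,Ab;\,C).$$
Its *depth* is 0 if $n=0$, and otherwise one more than the largest depth of a $B_i$. A *Γ-NAT* is a finite collection of Γ-blocks, read as a conjunction. Its depth is the largest depth of these blocks.

These conventions follow [3, 13]. In particular, a block of depth $k$ contains $k+1$ nested circumscriptions.

For a given block, let
$$F(M)=\{\alpha\subseteq Ab: M\cup\alpha\models\chi\}.$$
A *rival* of $M$ is an interpretation that agrees with $M$ outside $C$ and satisfies all $B_i$. A set $\alpha\in F(M)$ is *beaten* if there are a rival $N$ and a set $\gamma\in F(N)$ with $\gamma\subsetneq\alpha$. Otherwise $\alpha$ is a *witness*. Thus $M\models B$ iff $M$ satisfies all $B_i$ and has a witness. In that case $M$ is its own rival, so the witness is minimal in $F(M)$.

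**Example 4.1.** In the block $\{z:\ x\to ab,\ y\to ab,\ z\to ab\}$, the letters $x$ and $y$ are fixed, and the least possible value of $ab$ is $x\lor y$. The block is therefore equivalent to the non-Horn clause $z\to x\lor y$. □

### 4.1 Translations between NATs and $\mathcal L_{\rm CIRC}(\Gamma)$

One direction is the embedding of [3, Proposition 4.3].

**Proposition 4.1.** *From a Γ-NAT $\mathcal T$ of depth $k$, one can compute in polynomial time a formula $\mathcal T^*\in\mathcal L_{\rm CIRC}(\Gamma)$ of depth $k+1$ whose models, restricted to the ordinary letters, are the models of $\mathcal T$.*

*Proof.* Rename the abnormality letters of different blocks apart, drop their quantifiers, and let them float in all enclosing blocks. Correctness follows by induction, using the argument of Lemma 3.1 with empty $\tau$. □

For the other direction, minimized letters must be tied to abnormality letters using only Γ. Let $(B,\tau)$ be a simulation in which $B$ is a Γ-block, or a Γ-formula over ordinary letters, and $\tau$ contains $t\land\neg f$.

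A *link* for an ordinary letter $p$ is a Γ-formula $\lambda_p$ of bounded size with the following property. It has one abnormality letter $ab_p$ and a set $H_p$ of fresh ordinary letters, and in the models of $B\land\tau$ the formula $\exists H_p\,\lambda_p$ is equivalent to $p\to ab_p$ or to $p\leftrightarrow ab_p$. Different links use different letters $ab_p$ and disjoint sets $H_p$.

**Lemma 4.2.** *Let $(B,\tau)$ as above simulate $\varphi$ with auxiliary letters $H$, and suppose every $p\in P$ has a link. Then the block*
$$B'=\Big\{P\cup Z\cup H\cup\bigcup_{p\in P}H_p:\ \bigwedge_{p\in P}\lambda_p,\ B\Big\},$$
*together with $\tau$, simulates $\mathrm{CIRC}(\varphi;P;Z)$.*

*Proof.* For $N\models B\land\tau$, put $\alpha_N=\{ab_p:p\in N\cap P\}$. Every member of $F(N)$ contains $\alpha_N$. Moreover, every model of $\varphi$ extends in polynomial time to some $N\models B\land\tau$ with $\alpha_N\in F(N)$.

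All additional letters outside $\tau$ are described. Hence an interpretation $N\models B\land\tau$ has a witness iff $\alpha_N\in F(N)$ and $N[V]\models\mathrm{CIRC}(\varphi;P;Z)$. □

**Lemma 4.3.** *Let Γ have rank $r$. Then $\Phi_j$ has a simulation $(B,\tau)$ as above, in which every letter of $\Phi_0$ has a link and $B$ is a Γ-block of depth $j+1-r$. Here depth $-1$ means a Γ-formula over ordinary letters.*

*Proof.* Suppose first that Γ has rank 0 or 2, or expresses XOR, or expresses both IMP and NAND. Then it expresses IMP or equality, so all letters have links. By Lemmas 3.2 and 3.1, $\Phi_j$ is simulated by a tower of height $j+2-r$ over relations expressed by Γ. Take the basic simulation of its base, and apply Lemma 4.2 once for each level.

In the remaining case, $r=1$ and Γ expresses OR. We simulate $\Phi_0$ by a block of depth 0. Take all clauses $x\lor\bar x$. For each clause $\kappa$ of the negative form $\Phi_0^-$, add
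$$(ab_\kappa\lor z_\kappa)\land\bigwedge_{\neg x\in\kappa}(ab_\kappa\lor x).$$
Pass to the basic simulation, whose new letters are ordinary. Describe its auxiliary letters and the fresh letters $z_\kappa$.

Given the values of the letters of $\Phi_0$, there is a least possible set of abnormalities. It is attained with all $z_\kappa$ true, and it contains $ab_\kappa$ iff $\kappa$ is true. So the $z_\kappa$ can all be false in a model of the block iff all clauses $\kappa$ are true. With $\tau=t\land\neg f\land\bigwedge_\kappa\neg z_\kappa$, the block simulates $\Phi_0$.

Each $\Phi_i$ entails $\bar p\ne p$. Hence the definition of $\bar p\lor ab_p$ is a link for $p$, and we can apply Lemma 4.2 $j$ times. □

### 4.2 Complexity of inference

**Theorem 4.4.** *Inference from Γ-NATs is polynomial if Γ is flat. If Γ has rank $r$, it is PSPACE-complete, and it is $\Pi^P_{k+r}$-complete for depth at most a constant $k\ge0$.*

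*Proof.* Membership follows from Proposition 4.1 and Theorem 3.4. Hardness follows from Lemma 4.3 and (∗), with $j=m=k+r-1$ or with unbounded $m$. □

### 4.3 Complexity of model checking

Model checking must also find a witness. As observed in [3], this can cost an additional quantifier. We now characterize the languages for which it does.

For a formula $L(u,v,a,b,c)$, write $L_1(a,b,c)=L(1,0,a,b,c)$ and $L_0(a,b,c)=L(0,1,a,b,c)$.

**Definition 4.2.** Γ is *guessing* if there is a quantifier-free $\Gamma_c$-formula $L$, with letters among $u,v,a,b,c$, such that

- **(G1)** $L_1(1,0,1)$, $L_1(0,1,0)$ and $L_0(1,0,0)$ are true;
- **(G2)** $L_1\models a\lor b$ and $L_0\models a\lor c$.

This is decidable, since it suffices to test the conjunction of all constraints that satisfy (G1). No Horn language is guessing, because the models of $L_1$ are not closed under intersection.

**Example 4.2.** OR is guessing, by $(a\lor b)\land(a\lor u)$. So is XOR, by $(a\oplus b\oplus1=0)\land(a\oplus c\oplus v=0)$. The relation $R=\{100,010,001\}$ has rank 2 and is guessing, by $R(a,b,0)\land R(b,c,v)$.

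Now consider
$$R'=\{(x,y,z,\neg x,\neg y,\neg z):(x,y,z)\in R\},$$
a relation known from the study of exact algorithms for satisfiability [10]. The relations $R$ and $R'$ express each other, but $R'$ is not guessing.

To see this, let $L$ satisfy (G1). No letter or constant is complementary to $c$ on all three assignments in (G1), so $c$ does not occur in $L$. The relation $R'$ is defined by linear equations over the integers. Thus $L$ is also satisfied by the second assignment plus the third minus the first, which is $(u,v,a,b)=(0,1,0,1)$. So $L_0(0,1,0)$ is true, and (G2) fails. □

**Lemma 4.5.** *Suppose Γ is not guessing. For every Γ-block and interpretation $M$:*

1. *if one minimal member of $F(M)$ is beaten, then all are;*
2. *from $\alpha\in F(M)$, a minimal member of $F(M)$ contained in $\alpha$ is computable in polynomial time.*

*Proof.* (1) We first prove the following for arbitrary $M$ and $N$.

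> (†) Let $\alpha$ be minimal in $F(M)$, and let $\alpha'\in F(M)$. If $F(N)$ has a member $\gamma\subseteq\alpha$, then it has a member contained in $\alpha'$.

Suppose this fails. Replace each letter of $\chi$ according to its values in $M\cup\alpha$, $M\cup\alpha'$ and $N\cup\gamma$:

| Values | 000 | 111 | 110 | 001 | 101 | 010 | 100 |
|---|---|---|---|---|---|---|---|
| Replacement | 0 | 1 | $u$ | $v$ | $a$ | $b$ | $c$ |

Ordinary letters have equal first and second values, and $\gamma\subseteq\alpha$. So the pattern 011 does not occur, only abnormality letters become $a$, $b$ or $c$, and only ordinary letters become $v$. The resulting formula $L$ satisfies (G1).

A model of $L_0$ with $a=c=0$ would give a member of $F(N)$ contained in $\alpha'$. Hence $L_0\models a\lor c$. Since $L_0(1,0,0)$ is true, it follows that $a$ occurs in $L$. A model of $L_1$ with $a=b=0$ would therefore give a member of $F(M)$ properly contained in $\alpha$. So (G2) holds and Γ is guessing, a contradiction. This proves (†).

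Now let $\alpha$ and $\alpha'$ be minimal in $F(M)$, and let $\gamma\subsetneq\alpha$ lie in $F(N)$ for a rival $N$. By (†), $F(N)$ has a minimal member $\gamma'\subseteq\alpha'$. Suppose $\gamma'=\alpha'$. Then (†) applies with $M$ and $N$ exchanged, to the members $\gamma'$ and $\gamma$ of $F(N)$. It gives a member of $F(M)$ contained in $\gamma$, contrary to the minimality of $\alpha$. Hence $\gamma'\subsetneq\alpha'$, and $\alpha'$ is beaten.

(2) We claim that if $s,s',s''\in R\in\Gamma$ and $s\cup s'\subseteq s''$, then $s\cap s'\in R$. Suppose not. Define $K(x,y,z)$ from $R$ by placing 1 on $s\cap s'$, $y$ on $s\setminus s'$, $z$ on $s'\setminus s$, $x$ on the rest of $s''$, and 0 elsewhere. Then $K$ contains 010, 001 and 111, but not 000. So $L=K(c,a,u)\land K(0,a,b)$ satisfies (G1) and (G2), a contradiction.

Set the ordinary letters as in $M$, and the letters of $Ab\setminus\alpha$ to 0. By the claim, each constraint of $\chi$ becomes a Horn relation of bounded arity. The least model of their conjunction is the required set. □

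**Theorem 4.6.** *Model checking for Γ-NATs is polynomial if Γ is flat. If Γ has rank $r$, it is PSPACE-complete. In that case, for depth at most a constant $k\ge0$, it is*

1. *$\Sigma^P_{k+r}$-complete if Γ is guessing;*
2. *$\mathrm{D^P}$-complete if Γ is not guessing and $(k,r)=(0,2)$;*
3. *$\Pi^P_{k+r-1}$-complete otherwise.*

*Proof.* **Membership.** Model checking is a special case of extension. So Theorem 4.4 covers the flat case, the PSPACE bound, and item 1.

Let Γ not be guessing. By Lemma 4.5(1) and induction, $M\models\mathcal T$ iff every block of $\mathcal T$, at every level, satisfies two conditions:

- (a) $F(M)\ne\emptyset$;
- (b) no minimal member of $F(M)$ is beaten.

Whether a given $\alpha$ is beaten is a disjunction of extension problems for $\chi\land\bigwedge_i B_i^*$, one for each $ab\in\alpha$. The term sets the fixed letters as in $M$, and makes $ab$ and $Ab\setminus\alpha$ false. This formula has depth at most $k$, so the test is in $\Sigma^P_{k+r-1}$.

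If $r\le1$, we decide (a) and compute a minimal member of $F(M)$ in polynomial time. Testing this one member decides (b), which gives the bound $\Pi^P_{k+r-1}$.

If $r=2$, condition (a) is in NP. To refute (b), guess a member of $F(M)$, minimize it by Lemma 4.5(2), and verify that the result is beaten. So (b) is in $\Pi^P_{k+1}$. The conjunction of all conditions is in $\mathrm{D^P}$ for $k=0$, and in $\Pi^P_{k+1}$ for $k\ge1$.

**Hardness for unbounded depth and for items 2 and 3.** Lemma 4.3 and (∗) give PSPACE-hardness and $\Pi^P_{k+r-1}$-hardness for every Γ of rank $r$.

For $(k,r)=(0,2)$ this is coNP-hardness, and the problem is also NP-hard. Take the basic simulation $\chi$ of a 3CNF, and declare all its letters except $t$ and $f$ to be abnormality letters. Then $\{t\}$ satisfies $\{\ :\chi\}$ iff the 3CNF is satisfiable. Combining the two kinds of blocks over disjoint letters gives $\mathrm{D^P}$-hardness.

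For item 1, fix $L$ as in Definition 4.2. Its constants are represented by the fixed letters $t$ and $f$, which are true and false, respectively, in the interpretation to be checked. Since Γ is not Horn, $r\ge1$. Put $m=k+r-1$.

**Hardness for item 1 when $m\ge1$.** We reduce from $\exists X\,\Psi_m$. The witness will store an assignment to $X$, and any rival that beats it will have to adopt this assignment.

For $x\in X$ and $i\in\{0,1\}$, add to $\Phi_0$ a gate $u^i_x$ computing $p_m\lor(x\ne i)$, with partner $\bar u^i_x$. Let $(B,\tau)$ simulate $\Phi_{m-1}$ as in Lemma 4.3. Form a block $B'$ from $B$, a link for $p_m$ with abnormality letter $ab$, and the formulas
$$L(u^i_x,\ \bar u^i_x,\ a^i_x,\ a^{1-i}_x,\ c^i_x)\qquad(x\in X,\ i\in\{0,1\}),\tag{4}$$
where $a^i_x$ and $c^i_x$ are new abnormality letters. Describe all ordinary letters except $p_0,\dots,p_{m-2}$ and those of $\tau$. The depth of $B'$ is $k$.

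Compute a model of $\Phi_0\land p_m$. By Lemma 3.3 it satisfies $\Phi_{m-1}$. Extend it to $M\models B\land\tau$ in such a way that the link holds with $ab$ true. All $u^i_x$ are true in $M$, and every member of $F(M)$ contains $ab$. We claim that $M\models B'$ iff $\exists X\,\Psi_m$ is true.

(⇐) Let $\xi$ be an assignment to $X$ that satisfies $\Psi_m$. By (G1), the set
$$\{ab\}\cup\{a_x^{\xi(x)},c_x^{\xi(x)}:x\in X\}$$
belongs to $F(M)$. Let $\alpha$ be a minimal member of $F(M)$ inside it. Suppose $\alpha$ is beaten by $N$ and $\gamma$. Then $N\models B\land\tau$, and $N$ satisfies $p_m$ or $p_{m-1}$.

If $N\models p_m$, then $ab\in\gamma$, and $N$ agrees with $M$ on the ordinary letters of (4). Hence $\gamma\in F(M)$, contrary to the minimality of $\alpha$.

If $N\models p_{m-1}$, then $N\models\Psi_{m-1}$ by Lemma 3.3. Let $x\in X$ have value $i$ in $N$. Then $u^i_x$ is false, so by (G2) the set $\gamma$ contains $a^i_x$ or $c^i_x$. This forces $i=\xi(x)$. Thus $\xi$ satisfies $\exists Y_m\Psi_{m-1}$, contrary to its choice. So $\alpha$ is a witness.

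(⇒) Let $\alpha$ be a witness. By (G2), for each $x$ we can choose $\xi(x)$ with $a_x^{\xi(x)}\in\alpha$. Suppose $\xi$ falsifies $\Psi_m$. Then $\Phi_{m-1}\land p_{m-1}$ has a model that agrees with $\xi$. Extend it to $N\models B\land\tau$ so that the link holds with $ab$ false. This $N$ is a rival of $M$.

Put $\gamma=\{a_x^{\xi(x)}:x\in X\}$. Under $N\cup\gamma$, formula (4) becomes $L_0(1,0,0)$ for $i=\xi(x)$, and $L_1(0,1,0)$ for the other $i$. Both are true, so $\gamma\in F(N)$. Since $ab\in\alpha$, we have $\gamma\subsetneq\alpha$, a contradiction.

**Hardness for item 1 when $m=0$.** Here $k=0$ and $r=1$, and we reduce from CNF satisfiability. By (G1) and (G2), the quantifier-free formula $L_1(a,b,a)$ defines either $a\lor b$ or $a\ne b$. In both cases we use abnormality letters $a_\ell$ for the literals and $e_\kappa$ for the clauses. We read $a_\ell=0$ as "$\ell$ is true".

*Case $a\lor b$.* Take one described letter $z$, false in $M$. The constraints are $a_x\lor a_{\neg x}$ for each variable $x$, $e_\kappa\lor z$ for each clause $\kappa$, and $e_\kappa\lor a_\ell$ for each $\ell\in\kappa$.

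A witness contains every $e_\kappa$. For each $\kappa$ it omits some $a_\ell$ with $\ell\in\kappa$, since otherwise $e_\kappa$ could be dropped by making $z$ true. The omitted literals are consistent, so the CNF is satisfiable.

Conversely, given a satisfying assignment, take all $e_\kappa$ and the letters $a_\ell$ of the false literals. Each of these letters shares a constraint with an omitted abnormality letter. None can be dropped, so the set is a witness.

*Case $a\ne b$.* Take described letters $u_\kappa$ and $v_\kappa$, which are true and false in $M$, respectively, and further abnormality letters $c_{\kappa\ell}$. The constraints are
$$a_x\ne a_{\neg x},\qquad u_\kappa\ne v_\kappa,\qquad v_\kappa\ne e_\kappa,\qquad L(u_\kappa,v_\kappa,a_\ell,a_{\neg\ell},c_{\kappa\ell})\quad(\ell\in\kappa).$$
Every $\alpha\in F(M)$ encodes an assignment. If this assignment falsifies $\kappa$, flip $u_\kappa$ and $v_\kappa$, and drop $e_\kappa$ and all $c_{\kappa\ell}$. Since $L_0(1,0,0)$ is true, this beats $\alpha$.

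Conversely, given a satisfying assignment, take all $e_\kappa$ and the letters $a_\ell$ and $c_{\kappa\ell}$ of the false literals. By (G1) this set is in $F(M)$. Let $\alpha$ be a minimal member of $F(M)$ inside it, and suppose $\alpha$ is beaten by $N$ and $\gamma$. Each clause $\kappa$ has a literal $\ell$ with $a_\ell,c_{\kappa\ell}\notin\gamma$. By (G2), $u_\kappa$ is then true in $N$. So $N=M$, contrary to the minimality of $\alpha$. □

For the mutually expressible relations $R$ and $R'$ of Example 4.2, model checking at depth $k\ge1$ is thus $\Sigma^P_{k+2}$-complete and $\Pi^P_{k+1}$-complete, respectively.

## 5 Horn NATs

A *Horn NAT* may contain arbitrary Horn CNFs, and may have fixed letters.

**Theorem 5.1.** *For Horn NATs, model checking, satisfiability and inference are PSPACE-complete. For depth at most a constant $k\ge0$, they are complete for $\Pi^P_k$, $\Sigma^P_{k+1}$ and $\Pi^P_{k+1}$, respectively.*

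*Proof.* The membership proof for rank 1 in Theorem 3.4 applies to arbitrary Horn CNFs. With Proposition 4.1, it covers satisfiability and inference. If $F(M)$ is nonempty, it has a least member, computable in polynomial time. So the membership proof of Theorem 4.6(3) applies as well.

For hardness, use Theorems 4.4 and 4.6 with $\Gamma=\{\mathrm{IMP},\mathrm{NAND}\}$, which has rank 1. Extension reduces to satisfiability by adding the Horn block $\{\ :\tau\}$. □

Theorems 5.7 and 5.8 of [3] assert linear-time model checking and coNP-complete inference for this class. By Theorem 5.1, they would imply P = PSPACE and NP = PSPACE, respectively.

Both rest on Lemma 5.6 of [3]. That lemma says that, to check $M$, one may describe each fixed letter of each block and pin it to its value in $M$ by a unit clause. This fails when a letter is fixed in an inner block and floats in an outer one.

**Example 5.1.** Let $B=\{q:\ q\to ab,\ \{\ :q\to q\}\}$. The inner block is a tautology, so $B\equiv\neg q$. For $M=\{q\}$, the transformation turns the inner block into $\{q:\ q,\ q\to q\}$. The whole block then becomes equivalent to $q$. So $M$ satisfies the transformed block, but not $B$. □

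The tractability results of [3] for Horn NATs *without* fixed letters are not affected. Theorem 6.5 of [3] obtains the bounds of Theorem 5.1 for Horn NATs extended by a maximization construct. Our result shows that this construct is not needed for hardness.

## 6 Further Issues

### 6.1 Satisfiability and literal queries

Call Γ *0-valid* if all its relations contain the zero tuple, and *monotone* if all are closed upward.

**Theorem 6.1.** *Let Γ have rank $r$. The lower bounds of Theorem 4.4 hold for single-literal queries. If Γ is 0-valid or monotone, every Γ-NAT is satisfiable. Otherwise, satisfiability is PSPACE-complete, and $\Sigma^P_{k+r}$-complete for depth at most a constant $k\ge0$.*

*Proof.* If Γ is 0-valid, the all-false interpretation satisfies every block, with witness $\emptyset$. If Γ is monotone, let $M$ be the all-true interpretation. Then $F(M)$ is nonempty and contains every $F(N)$, so each of its minimal members is a witness.

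The upper bounds follow from Theorem 4.4. For the lower bounds, take an extension instance $(\mathcal T,\tau)$. We replace $\tau$ by blocks of depth 0, which we add to the collection $\mathcal T$. The letters $w$ and $y$ below are fresh.

For tuples $s\subseteq s'$, let $R[s,s']$ be the constraint with $w$ on $s$, $x$ on $s'\setminus s$, and $ab$ elsewhere. If Γ is not 0-valid, choose $R$ with $\emptyset\notin R$, and $s'\in R$. Then $\{x:R[\emptyset,s']\}\equiv x$. So in that case we can enforce all positive literals, including $w$.

*Γ is neither 0-valid nor monotone.* Choose $s\subseteq s'$ with $s\in R$ and $s'\notin R$. Given $w$, the block $\{x:R[s,s']\}$ is equivalent to $\neg x$. So all of $\tau$ can be enforced, and extension reduces to satisfiability. A theory is unsatisfiable iff it entails a fresh letter.

*Γ is 0-valid.* Since Γ is not negative, there are $s\subseteq s'$ with $s\notin R$ and $s'\in R$. The block $\{x:R[\emptyset,s]\}$ enforces $\neg x$. Given $w$, the block $\{w,x:R[s,s']\}$ is equivalent to $x$. Add these blocks for the literals of $\tau$. The result entails $\neg w$ iff $\mathcal T\land\tau$ is unsatisfiable.

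*Γ is monotone.* Since Γ is not flat, it is not 0-valid, and some relation has a positive prime implicate with at least two letters. Enforce $w$ and the positive literals of $\tau$. Placing $w$ outside the implicate and identifying letters within it defines OR. For each $\neg x$ in $\tau$, add the block $\{y:\ x\lor ab,\ y\lor ab\}$, which is equivalent to $x\to y$. The result entails $y$ iff $\mathcal T\land\tau$ is unsatisfiable. □

### 6.2 Finite domains

Let $D$ be a finite initial segment of the natural numbers, and Γ a finite set of relations on $D$. The language $\mathcal L^1_{\rm CIRC}(\Gamma)$ is built from Γ-constraints and equalities by conjunction and by operators $\mathrm{CIRC}(\varphi;p;Z)$ with a *single* minimized variable $p$. Such an operator keeps the models in which $p$ has the least value possible for the given values of the fixed variables.

Terms are now conjunctions of conditions $x=a$ with $a\in D$. Definition 3.2 and Lemma 3.1 carry over unchanged. Let $\mathcal R$ be the set of relations that have a simulation in $\mathcal L^1_{\rm CIRC}(\Gamma)$. It contains Γ, equality and all singletons. It is closed under conjunction, projection and minimization of one variable.

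We use the dichotomy theorem of Bulatov [1] and Zhuk [21] in the following form. Let Δ be a finite language on $D$ containing equality and all singleton unary relations. Then at least one of the following holds:

- satisfiability of Δ-formulas is polynomial;
- there are $U\subseteq D$ and a surjection $h:U\to\{0,1\}$ such that the $h$-preimage of every nonempty Boolean relation is defined by an existentially quantified Δ-formula.

The second alternative restates, through the correspondence between relations and polymorphisms [9], that the polymorphism algebra has a two-element factor whose operations are all projections.

**Theorem 6.2.** *If $\mathcal R$ contains $\{(a,a),(a,b),(b,b)\}$ for some $a<b$, then model checking and extension for $\mathcal L^1_{\rm CIRC}(\Gamma)$ are PSPACE-complete. Otherwise both are polynomial.*

*Proof.* Membership in PSPACE is as before. Suppose $\mathcal R$ contains such a relation, and read $a$ and $b$ as false and true. The relation is then IMP. Equations (1) and (2) minimize one letter each, so $\mathcal R$ contains all positive and negative clauses with at most three letters over $\{a,b\}$. Conjoining their simulations simulates $\Phi_0$. Each $\Phi_j$ minimizes one letter, so Lemma 3.1 and (∗) give PSPACE-hardness.

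Now suppose $\mathcal R$ contains no such relation. A *fibre* of a relation $R(x,\bar y)$ is a nonempty set of the form $\{x:R(x,\bar y)\}$.

*Claim.* If $R\in\mathcal R$ and $b$ is least in some fibre of $R$, then $b$ is least in every fibre that contains it.

Let $R^{\min}=\mathrm{CIRC}(R;x;\emptyset)$, and let $S$ be its projection onto $x$. The relation
$$E(x,x')\ \equiv\ S(x')\land\exists\bar y\,\big(R^{\min}(x,\bar y)\land R(x',\bar y)\big)$$
belongs to $\mathcal R$. It is a reflexive relation on $S$, contained in $\le$. If the claim fails, $E$ contains a pair $(a,b)$ with $a<b$. Choose one with $b-a$ least. Then $E(a,z)\land E(z,b)$ defines $\{a,b\}$, and the restriction of $E$ to this set is the excluded relation. This proves the claim.

Let Δ consist of Γ, equality and the finitely many unary relations in $\mathcal R$. Suppose Δ admits $U$ and $h$ as above, where we may assume $h(\min U)=0$. The relation $h(y)\le h(x)$ on $U$ then belongs to $\mathcal R$. Its fibres are $U$ and $h^{-1}(1)$, which contradicts the claim. Hence satisfiability of Δ-formulas is polynomial.

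For a Δ-formula $\varphi$, apply the claim to $\exists Z\,\varphi$. It gives
$$\mathrm{CIRC}(\varphi;p;Z)\equiv\varphi\land S(p),$$
where $S\in\Delta$ is the set of fibre minima. Moreover, $b\in S$ iff $b$ occurs in some fibre and shares no fibre with any $a<b$. Whether $a$ and $b$ share a fibre is a satisfiability test on two copies of $\varphi$ with common fixed variables. So $O(|D|^2)$ tests determine $S$.

Working from the inside out, we replace each operator by one unary constraint. A final satisfiability test decides extension, and hence model checking. □

## 7 Comparison to Earlier Work

**Unnested circumscription.** Eiter and Gottlob [8] proved that inference is $\Pi^P_2$-complete. Cadoli and Lenzerini [4] analyzed clausal fragments, and Durand and Hermann [6] the affine one. Kirousis and Kolaitis [12] separated the $\Pi^P_2$-complete languages from those in coNP. The full trichotomies are due to Nordh [15] and to Durand, Hermann and Nordh [7]. Minimal model checking is studied in [2, 11], restricted connectives in [18], and larger domains in [20].

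The case $d=1$ of Theorem 3.4 belongs to this body of work, and we do not claim it as new. The negative, 2-affine and implicative languages are its three tractable classes. Under nesting, the first two stay tractable and the third becomes PSPACE-complete.

**Nested circumscription.** The closest work is [3]. We take from it the embedding in Proposition 4.1, the use of one circumscription per quantifier block, and the observation that hidden witnesses can raise the cost of model checking. Partner letters also appear in its treatment of maximization. For rank 2, the inference bounds follow readily from [3] and [16]. The additions here are the lower bounds for nested theories over Schaefer languages, the sharper upper bounds that match them, the criterion of Definition 4.2, and Theorem 6.2.

The case $a\lor b$ at the end of the proof of Theorem 4.6 is essentially the known hardness of extending a vertex set to a minimal vertex cover; see [5].

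## 8 Conclusion

With fixed letters allowed, the complexity of model checking, satisfiability and clause inference for NATs is now determined for every finite Boolean constraint language and every nesting depth. Flat languages remain tractable. Every other language recovers full propositional logic after at most two circumscriptions, and then gains one level of the polynomial hierarchy with each further one.

Some issues remain open:

- We have not classified all languages for NATs without fixed letters. The Horn case shows that the answer differs, unless P = PSPACE.
- Theorem 6.2 does not cover parallel minimization over larger domains, and it gives no exact bounds at fixed depth.
- One could restrict the connectives applied to circumscriptions, extending the approach of [18] to nested formulas.

## References

[1] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *Proc. FOCS*, 2017.

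[2] M. Cadoli. The complexity of model checking for circumscriptive formulae. *Information Processing Letters* 44, 1992.

[3] M. Cadoli, T. Eiter, G. Gottlob. Complexity of nested circumscription and nested abnormality theories. arXiv:cs/0207072, 2002. Journal version: *ACM Trans. Computational Logic* 6(2):232–272, 2005. Statement numbers refer to the arXiv version.

[4] M. Cadoli, M. Lenzerini. The complexity of propositional closed world reasoning and circumscription. *J. Computer and System Sciences* 48, 1994.

[5] K. Casel, H. Fernau, M. Khosravian Ghadikolaei, J. Monnot, F. Sikora. Extension of vertex cover and independent set in some classes of graphs and generalizations. arXiv:1810.04629, 2018.

[6] A. Durand, M. Hermann. The inference problem for propositional circumscription of affine formulas is coNP-complete. *Proc. STACS*, 451–462, 2003.

[7] A. Durand, M. Hermann, G. Nordh. Trichotomies in the complexity of minimal inference. *Theory of Computing Systems* 50(3):446–491, 2012.

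[8] T. Eiter, G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete. *Theoretical Computer Science* 114, 1993.

[9] D. Geiger. Closed systems of functions and predicates. *Pacific J. Mathematics* 27, 1968.

[10] P. Jonsson, V. Lagerkvist, G. Nordh, B. Zanuttini. Strong partial clones and the time complexity of SAT problems. *J. Computer and System Sciences* 84, 2017.

[11] L. Kirousis, P. Kolaitis. The complexity of minimal satisfiability problems. *Information and Computation* 187, 2003.

[12] L. Kirousis, P. Kolaitis. A dichotomy in the complexity of propositional circumscription. *Theory of Computing Systems* 37(6):659–715, 2004.

[13] V. Lifschitz. Nested abnormality theories. *Artificial Intelligence* 74, 1995.

[14] J. McCarthy. Circumscription: a form of non-monotonic reasoning. *Artificial Intelligence* 13, 1980.

[15] G. Nordh. A trichotomy in the complexity of propositional circumscription. *Proc. LPAR 2004*, Springer, 2005.

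[16] T. Schaefer. The complexity of satisfiability problems. *Proc. STOC*, 1978.

[17] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[18] M. Thomas. The complexity of circumscriptive inference in Post's lattice. *Theory of Computing Systems* 50, 2012.

[19] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[20] M. Wrona. The complexity of minimal inference problem for conservative constraint languages. *Proc. LICS*, 2017.

[21] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
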